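# How to Average Convex Functions Continuously in Any Banach Space, and at What Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the proximal average to any finite number of proper lower semicontinuous convex functions on an arbitrary real Banach space. The extension commutes with Fenchel conjugation and is jointly continuous for the Attouch–Wets topology. For functions of bounded size, it is Hölder continuous with exponent 1/2 from the Prokhorov distance between weighted families to the cosmic distance between epigraphs. The exponent is optimal, and the constant depends neither on the space nor on the number of functions. For two functions, we determine the modulus of continuity in each argument, up to a factor depending only on the size bound.

**Key words.** Attouch–Wets topology, Banach space, convex function, cosmic distance, Fenchel conjugate, homotopy, modulus of continuity, proximal average

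**AMS subject classifications.** 49J53, 52A41, 26E60, 46B03, 90C25

## 1. Introduction.

An average is useful only if small errors in the data cause small errors in the result. For convex functions on Euclidean space, Bauschke, Lucet, and Trienis [4] studied the *proximal average*

$$\big((1-\lambda)(f_0+q)^*+\lambda(f_1+q)^*\big)^*-q,\qquad q:=\tfrac12\|\cdot\|^2, \tag{1.1}$$

which originates in [5]. Their main result [4, Theorem 5.4] says that (1.1) is epi-continuous in $(f_0,\lambda,f_1)$. They expected the Attouch–Wets topology to be the right setting in infinite dimensions [4, Remark 5.6].

How far does this theorem reach, and how large are the errors? Formula (1.1) already fails in $\mathbb R^2$ with the maximum norm. Let $f_0$ be the indicator function of $\{(0,2)\}$, let $f_1=0$, and let $\lambda=\frac12$. The value of (1.1) at $(t,1)$ is

$$1+t^2-\tfrac12\max\{t^2,1\},$$

which is not even convex in $t$.

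We shall instead average $f_1,\dots,f_n$, with weights $\lambda_1,\dots,\lambda_n$, by taking the lower semicontinuous hull of

$$x\mapsto\inf\Big\{\sum_i\lambda_i\big(f_i(x_i)+q(x_i-z)\big)+q(x-z)\ \Big|\ z\in X,\ x_i\in\operatorname{dom}f_i,\ \sum_i\lambda_ix_i=x\Big\}. \tag{1.2}$$

In Hilbert space this is the usual proximal average. The free center $z$ and the last term make it self-dual in every Banach space $X$. The result, denoted by $\mathcal P(\mu)$, depends only on the probability measure $\mu$ that puts weight $\lambda_i$ on $f_i$. Our main goal is the estimate

$$D\big(\mathcal P(\mu),\mathcal P(\nu)\big)\le cM^3\sqrt{\pi(\mu,\nu)}. \tag{1.3}$$

Here $D$ is the cosmic distance, which induces the Attouch–Wets topology, $\pi$ is the associated Prokhorov distance, $M$ bounds the size (2.2) of the functions, and $c$ is an absolute constant. This contains [4, Theorem 5.4] and confirms the expectation of [4, Remark 5.6] in every Banach space.

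Let us describe the closest earlier work. In Hilbert space, the average of $n$ functions was developed in [3], and its integral version, the proximal expectation, in [9, 11]. In that setting the Moreau envelope of the average is the average of the envelopes, so continuity for envelope-based distances such as those of [2] is immediate. We claim no novelty for that observation. Joint epi-continuity for prox-bounded functions on $\mathbb R^d$ was proved in [10], and [18] treats the continuity of the basic operations of convex analysis. For $n=2$, (1.2) is the kernel average of Bauschke and Wang [6] with kernel $q$, whose self-duality was exploited in reflexive spaces in [6, 13]. Kernel averages of $n$ functions were considered by Moffat [15]. To our knowledge, (1.2) is new for $n\ge3$ outside Hilbert space, and the sharp estimates below are new even on the real line.

Section 2 fixes the setting, and Section 3 presents the average. The main result, Theorem 4.1, is proved in Section 4. Section 5 shows that its estimates are sharp. Section 6 treats weaker notions of convergence and explains why iterating the two-function average would not give (1.3). Some supporting proofs are placed in the Appendices.

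## 2. Convex Analysis: Basic Set Up.

Throughout,

$$X\ne\{0\}\text{ is a real Banach space with dual }X^*,$$

and $q=\frac12\|\cdot\|^2$ on either space, so that $q^*=q$. The class of proper lower semicontinuous convex functions on $X$ is $\mathcal F=\mathcal F(X)$, and $\iota_C$ is the indicator function of a set $C$. The letter $c$ denotes absolute constants that may change from line to line. For $(x,r)$ in $X\times\mathbb R$ or $X^*\times\mathbb R$, set

$$N(x,r):=\max\{1,\|x\|,|r|\}.$$

Recall that $f_k\to f$ in the (metrizable) *Attouch–Wets topology* if, for all $\rho,\varepsilon>0$ and all large $k$, every point of norm at most $\rho$ in either of $\operatorname{epi}f_k$ and $\operatorname{epi}f$ lies within $\varepsilon$ of the other set. In finite dimensions this is epi-convergence; see [8, 20].

Give $X\times\mathbb R\times\mathbb R$ the maximum norm, with closed unit ball $\mathbb B$. Let $K_f$ be the closed cone generated by $\operatorname{epi}f\times\{1\}$. The *cosmic distance* on $\mathcal F$ is the metric

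$$D(f,g):=\text{the Hausdorff distance between }K_f\cap\mathbb B\text{ and }K_g\cap\mathbb B.$$

Clearly $D\le1$.

**FACT 2.1** (Beer [7], Penot [17]).

(i) *The metric $D$ induces the Attouch–Wets topology.*

(ii) *Conjugation is continuous from $\mathcal F(X)$ to $\mathcal F(X^*)$ for these topologies.*

Since normalizations of the cosmic distance vary, Appendix A verifies (i) for ours. We shall estimate $D$ through the violation of the Fenchel–Young inequality,

$$\Delta(f,g):=\sup\Big\{\frac{(\langle x,y\rangle-r-s)_+}{N(x,r)N(y,s)}\ \Big|\ (x,r)\in\operatorname{epi}f,\ (y,s)\in\operatorname{epi}g^*\Big\}. \tag{2.1}$$

The next lemma is a form of the polarity argument of Walkup and Wets [21].

**LEMMA 2.2.** *For $f,g\in\mathcal F$, we have $\frac13\Delta(f,g)\le D(f,g)\le2\max\{\Delta(f,g),\Delta(g,f)\}$.*

*Proof.* See Appendix A. □

The *size* of $f\in\mathcal F$ is the finite number

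$$m(f):=\inf\big\{M\ge1\ \big|\ (\exists a\in X)(\exists b\in X^*)\ \ \|a\|,\|b\|\le M,\ \ f(a),f^*(b)\le M^2\big\}. \tag{2.2}$$

We write $\mathcal F_M:=\{f\in\mathcal F\mid m(f)\le M\}$. For example, $\mathcal F_1$ contains every $f\in\mathcal F$ with $f\ge f(0)=0$.

**LEMMA 2.3.**

(i) *Both $f$ and $f^*$ are bounded below by $-m(f)\|\cdot\|-m(f)^2$, and $m(f^*)\le m(f)$.*

(ii) *The function $m$ is upper semicontinuous, hence locally bounded.*

(iii) *Every $D$-Cauchy sequence on which $m$ is bounded converges in $\mathcal F$.*

*Proof.* See Appendix A. □

## 3. Proximal Average.

We write $[f]$ for the unit mass at $f\in\mathcal F$, and $\mu^*$ for the image of a measure $\mu$ under conjugation.

**DEFINITION 3.1** (proximal average). *Let $\mu=\sum_{i=1}^n\lambda_i[f_i]$ be a probability measure on $\mathcal F$, and let $p_\mu$ be the function (1.2). The proximal average $\mathcal P(\mu)$ is the lower semicontinuous hull of $p_\mu$. We abbreviate*

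$$\mathcal P(f_0,\lambda,f_1):=\mathcal P\big((1-\lambda)[f_0]+\lambda[f_1]\big).$$

The definition depends only on $\mu$. Indeed, terms of weight zero play no role, and if $f_i=f_j$, replacing $x_i$ and $x_j$ by their weighted mean does not increase the expression in (1.2). Clearly $\mathcal P([f])=f$.

**PROPOSITION 3.2.**

(i) *$\mathcal P(f_0,\lambda,f_1)$ is the lower semicontinuous hull of*

$$x\mapsto\inf_{\substack{(1-\lambda)x_0+\lambda x_1=x\\ x_i\in\operatorname{dom}f_i}}(1-\lambda)f_0(x_0)+\lambda f_1(x_1)+\lambda(1-\lambda)q(x_0-x_1). \tag{3.1}$$

(ii) *If $X$ is a Hilbert space, then $\mathcal P(\mu)=\big(\sum_i\lambda_i(f_i+q)^*\big)^*-q$.*

*Proof.* (i): The triangle and Cauchy–Schwarz inequalities give

$$\lambda(1-\lambda)q(x_0-x_1)\le(1-\lambda)q(x_0-z)+\lambda q(x_1-z),$$

with equality at $z=x$, where $q(x-z)$ vanishes too.

(ii): Here $\sum_i\lambda_iq(x_i-z)=\sum_i\lambda_iq(x_i)-q(x)+q(x-z)$, so $z=x$ is optimal. Thus $p_\mu+q$ is a convex function with conjugate $\sum_i\lambda_i(f_i+q)^*$. Now conjugate again. □

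The self-duality theorem [4, Theorem 4.3] persists, and it needs no reflexivity.

**THEOREM 3.3** (self-duality). *Let $\mu$ be a finitely supported probability measure on $\mathcal F$. Then $\mathcal P(\mu)\in\mathcal F$,*

$$\mathcal P(\mu)^*=p_{\mu^*}=\mathcal P(\mu^*),\qquad\text{and}\qquad m(\mathcal P(\mu))^2\le2\int m^2\,d\mu .$$

*Proof.* See Appendix B. □

## 4. Continuity and Homotopy.

For Radon probability measures $\mu,\nu$ on $\mathcal F$, let $\pi(\mu,\nu)$ be the infimum of all $\varepsilon>0$ for which some random pair $(f,g)$ with marginal laws $\mu,\nu$ satisfies $\mathbb P(D(f,g)>\varepsilon)\le\varepsilon$. By Strassen's theorem this is the *Prokhorov distance*, and $\pi$-convergence of a sequence is weak convergence [12, Chapter 11].

**THEOREM 4.1** (quantitative continuity). *There is an absolute constant $c$ such that the following hold for every $X$, $M\ge1$, and $n\ge1$.*

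(i) *If $\mu,\nu$ are finitely supported probability measures on $\mathcal F_M$, then*

$$D(\mathcal P(\mu),\mathcal P(\nu))\le cM^3\sqrt{\pi(\mu,\nu)}.$$

(ii) *If $\mu=\sum_{i=1}^n\lambda_i[f_i]$ and $\nu=\sum_{i=1}^n\lambda_i'[f_i]$ are probability measures on $\mathcal F_M$, then*

$$D(\mathcal P(\mu),\mathcal P(\nu))\le cM^2\Big(\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2\Big)^{1/2}.$$

(iii) *If $\mu=\sum_{i=1}^n\lambda_i[f_i]$ and $\nu=\sum_{i=1}^n\lambda_i[g_i]$ are probability measures on $\mathcal F_M$ and each $\lambda_i>0$, then*

$$D(\mathcal P(\mu),\mathcal P(\nu))\le cM^4\max_i\frac{D(f_i,g_i)}{\lambda_i}.$$

We prepare the proof with two results in the following setting. Let $(f_\omega,g_\omega)$ be a random pair in $\mathcal F\times\mathcal F$, defined on a finite probability space, with marginal laws $\mu,\nu$. Set $\delta_\omega:=D(f_\omega,g_\omega)$. Let $\tau$ be a random variable and $M\ge1$ a number such that

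$$\tau_\omega\ge\max\{m(f_\omega),m(g_\omega)\}\qquad\text{and}\qquad\mathbb E\tau^2\le M^2. \tag{4.1}$$

We usually suppress $\omega$.

**LEMMA 4.2.** *Assume (4.1). Let $r>p_\mu(x)$ and $s>p_{\nu^*}(y)$ be real numbers, and set $\rho:=N(x,r)$ and $\sigma:=N(y,s)$. Then there are numbers $R,S\ge1$ and random variables $\Phi$ and $A,B\ge1$ such that*

(a) $\langle x,y\rangle-r-s\le\mathbb E\Phi$;

(b) $\Phi\le3\delta AB$;

(c) $\Phi+A+B\le RS+5R\sqrt B+5S\sqrt A+14\tau^2$;

(d) $R\le18M\rho$, $\ S\le18M\sigma$, $\ \mathbb EA\le64M^2\rho$, *and* $\ \mathbb EB\le64M^2\sigma$.

*Moreover, $A$ is a function of $(f_\omega,\tau_\omega)$, and $B$ is a function of $(g_\omega,\tau_\omega)$.*

*Proof.* By (1.2), there are $z\in X$, $w\in X^*$, and random vectors $u$ and $v$, depending only on $f_\omega$ and $g_\omega$ respectively, such that $x=z+\mathbb Eu$, $y=w+\mathbb Ev$, and

$$\mathbb E\big(f(\xi)+q(u)\big)+q(\mathbb Eu)\le r,\qquad\mathbb E\big(g^*(\eta)+q(v)\big)+q(\mathbb Ev)\le s, \tag{4.2}$$

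where $\xi:=z+u$ and $\eta:=w+v$. Set $R:=1+\|z\|$, $S:=1+\|w\|$, and

$$\begin{aligned}
\Phi&:=\langle z,w\rangle+\langle z,v\rangle+\langle u,w\rangle-f(\xi)-q(u)-g^*(\eta)-q(v),\\
A&:=|f(\xi)|+\tfrac14\|u\|^2+\tau R+\tau^2,\\
B&:=|g^*(\eta)|+\tfrac14\|v\|^2+\tau S+\tau^2.
\end{aligned}$$

(a): Expand $\langle x,y\rangle$, and use (4.2) together with $\langle\mathbb Eu,\mathbb Ev\rangle\le q(\mathbb Eu)+q(\mathbb Ev)$.

(b): Since $\langle u,v\rangle+q(u)+q(v)\ge0$, we have $\Phi\le\langle\xi,\eta\rangle-f(\xi)-g^*(\eta)$. From $\|u\|\le1+\frac14\|u\|^2$ we get $N(\xi,f(\xi))\le A$, and likewise $N(\eta,g^*(\eta))\le B$. Now apply Lemma 2.2.

(c): By Lemma 2.3(i), the negative part of $f(\xi)$ is at most $\tau R+\tau\|u\|+\tau^2$. Since $2\tau\|u\|\le\frac14\|u\|^2+4\tau^2$, it follows that

$$f(\xi)+q(u)\ge|f(\xi)|+\tfrac14\|u\|^2-2\tau R-6\tau^2=A-3\tau R-7\tau^2. \tag{4.3}$$

This and its counterpart for $g^*$ yield

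$$\Phi+A+B\le RS+R(\|v\|+3\tau)+S(\|u\|+3\tau)+14\tau^2.$$

Finally, $\|u\|+3\tau\le5\sqrt A$ and $\|v\|+3\tau\le5\sqrt B$.

(d): We have $R\le1+\|x\|+\mathbb E\|u\|\le2\rho+2\sqrt{\mathbb EA}$. By (4.2) and (4.3),

$$\mathbb EA\le\rho+3MR+7M^2\le7M\rho+6M\sqrt{\mathbb EA}+7M^2\le7M\rho+\tfrac12\mathbb EA+25M^2.$$

Hence $\mathbb EA\le64M^2\rho$ and $R\le18M\rho$. The bounds for $B$ and $S$ follow in the same way. □

By Theorem 3.3, the pairs $(x,r)$ and $(y,s)$ allowed in Lemma 4.2 are dense in $\operatorname{epi}\mathcal P(\mu)$ and $\operatorname{epi}\mathcal P(\nu)^*$. Thus a bound $\mathbb E\Phi\le\theta\rho\sigma$, with $\theta\ge0$ independent of these pairs, gives $\Delta(\mathcal P(\mu),\mathcal P(\nu))\le\theta$. All our bounds $\theta$ will be symmetric in $\mu$ and $\nu$, so Lemma 2.2 then gives $D(\mathcal P(\mu),\mathcal P(\nu))\le2\theta$.

The difficulty is that (b) involves the product $AB$, while (d) controls only first moments. Item (c) overcomes it.

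**PROPOSITION 4.3.** *Assume (4.1), and let $\varepsilon>0$. Then*

$$D(\mathcal P(\mu),\mathcal P(\nu))\le cM^3\Big(\sqrt\varepsilon+\sqrt{\mathbb P(\delta>\varepsilon)}\Big)+c\,\mathbb E\min\{\delta\tau^4,\tau^2\}.$$

*Proof.* In the notation of Lemma 4.2, set $U:=\max\{RS,\ S\sqrt A,\ R\sqrt B,\ \tau^2\}$. Consider a sample point where $\Phi>0$. By (c), each of $\Phi,A,B$ is at most $25U$. Hence (b) gives $\Phi^2\le75\delta ABU$.

*Case 1: $U=RS$.* Then $\Phi^2\le75\delta(SA)(RB)$.

*Case 2: $U=S\sqrt A$.* Since $B\le25U$, we get $\Phi^2\le1875\,\delta AU^2=1875\,\delta(SA)^2$.

*Case 3: $U=R\sqrt B$.* Symmetrically, $\Phi^2\le1875\,\delta(RB)^2$.

*Case 4: $U=\tau^2$.* Then $\Phi\le25\tau^2$, and (b) gives $\Phi\le1875\,\delta\tau^4$.

In Cases 1–3 we have both $\Phi\le44\sqrt\delta\,(SA+RB)$ and $\Phi\le25(RS+S\sqrt A+R\sqrt B)$. Therefore, at every sample point,

$$\Phi\le44\sqrt\varepsilon\,(SA+RB)+25\big(RS+S\sqrt A+R\sqrt B\big)\mathbf 1_{\{\delta>\varepsilon\}}+1875\min\{\delta\tau^4,\tau^2\}.$$

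By (d), the first term has expectation at most $cM^3\sqrt\varepsilon\,\rho\sigma$. By (d) and Cauchy–Schwarz, the second has expectation at most $cM^2\sqrt{\mathbb P(\delta>\varepsilon)}\,\rho\sigma$. Since $\rho\sigma\ge1$, the result follows. □

*Proof of Theorem 4.1.* We take $\tau\equiv M$.

(i): Let $\varepsilon>\pi(\mu,\nu)$, and choose a coupling with $\mathbb P(\delta>\varepsilon)\le\varepsilon$. We have $\min\{\delta M^4,M^2\}\le M^3\sqrt\delta$ and $\mathbb E\sqrt\delta\le\sqrt\varepsilon+\mathbb P(\delta>\varepsilon)\le2\sqrt\varepsilon$. Apply Proposition 4.3 and let $\varepsilon\downarrow\pi(\mu,\nu)$.

(ii): Set $H:=(\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2)^{1/2}$. Choose random indices $I,J$ with laws $\lambda,\lambda'$ such that $\mathbb P(I=J=i)=\min\{\lambda_i,\lambda_i'\}$. Apply Lemma 4.2 to $(f_I,f_J)$. Then $A$ depends only on $I$, and $B$ only on $J$. Since

$$\mathbb P(I=i,\ J\ne i)=(\lambda_i-\lambda_i')_+\le2\sqrt{\lambda_i}\,\big|\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big|,$$

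Cauchy–Schwarz gives $\mathbb P(I\ne J)\le2H$ and $\mathbb E(\sqrt A\,\mathbf 1_{\{I\ne J\}})\le2H\sqrt{\mathbb EA}$. The same holds for $B$. On $\{I=J\}$, (b) gives $\Phi\le0$. Thus, by (c) and (d),

$$\mathbb E\Phi\le2H\big(RS+5R\sqrt{\mathbb EB}+5S\sqrt{\mathbb EA}+14M^2\big)\le cM^2H\rho\sigma.$$

(iii): Give $(f_i,g_i)$ probability $\lambda_i$. By (b) and (d),

$$\mathbb E\Phi\le3\sum_i\frac{\delta_i}{\lambda_i}(\lambda_iA_i)(\lambda_iB_i)\le3\,\mathbb EA\;\mathbb EB\,\max_i\frac{\delta_i}{\lambda_i}\le cM^4\rho\sigma\max_i\frac{\delta_i}{\lambda_i}.\qquad\square$$

To state the outcome for two functions, set

$$h(\lambda,\lambda'):=\big|\sqrt\lambda-\sqrt{\lambda'}\big|+\big|\sqrt{1-\lambda}-\sqrt{1-\lambda'}\big|,\qquad\varphi(\lambda,\delta):=\min\Big\{\frac\delta\lambda,\sqrt\delta,\sqrt\lambda\Big\},$$

with $\varphi(0,\delta):=0$.

**COROLLARY 4.4** (continuity and homotopy). *Let $f_0,f_1,g_0,g_1\in\mathcal F_M$ and $\lambda,\lambda'\in[0,1]$. Then*

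$$D\big(\mathcal P(f_0,\lambda,f_1),\mathcal P(g_0,\lambda',g_1)\big)\le cM^4\Big(\varphi\big(1-\lambda,D(f_0,g_0)\big)+h(\lambda,\lambda')+\varphi\big(\lambda,D(f_1,g_1)\big)\Big). \tag{4.4}$$

*Consequently, $\mathcal P\colon\mathcal F\times[0,1]\times\mathcal F\to\mathcal F$ is continuous for the Attouch–Wets topology, and locally Lipschitz for $D$ where $0<\lambda<1$. For each $g\in\mathcal F$, the map $\mathcal P(\cdot,\cdot,g)$ contracts $\mathcal F$ to $g$.*

*Proof.* Replacing $f_1$ by $g_1$ moves the measure by at most $\min\{D(f_1,g_1),\lambda\}$ in the distance $\pi$. Hence Theorem 4.1(i)&(iii) give the last term of (4.4). The first term is obtained in the same way, and the middle one comes from Theorem 4.1(ii). The remaining statements follow because $m$ is locally bounded. □

Since the estimates do not depend on $n$, we can pass to infinite families. Let $\mathcal M$ be the set of Radon probability measures $\mu$ on $(\mathcal F,D)$ with $\int m^2\,d\mu<+\infty$. In $\mathcal M$, write $\mu_k\Rightarrow\mu$ if

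$$\pi(\mu_k,\mu)\to0\qquad\text{and}\qquad\lim_{L\to\infty}\ \limsup_k\int_{\{m>L\}}m^2\,d\mu_k=0.$$

We obtain a Banach space counterpart of the proximal expectation of Bùi and Combettes [9].

**COROLLARY 4.5** (proximal expectation). *The operator $\mathcal P$ has a unique extension $\mathcal P\colon\mathcal M\to\mathcal F$ such that $\mu_k\Rightarrow\mu$ implies $D(\mathcal P(\mu_k),\mathcal P(\mu))\to0$. It satisfies $\mathcal P(\mu)^*=\mathcal P(\mu^*)$. If $f_1,f_2,\dots$ are independent with law $\mu\in\mathcal M$, then almost surely*

$$\mathcal P\Big(\frac1k\sum_{i=1}^k[f_i]\Big)\to\mathcal P(\mu)\quad\text{in the Attouch–Wets topology.}$$

*Proof.* See Appendix C. □

## 5. Sharpness.

We now show that, in every $X$, each term of (4.4) is attained on $\mathcal F_1$ up to an absolute factor. Fix unit vectors $e\in X$ and $e^*\in X^*$ with $\langle e,e^*\rangle=1$. By (3.1), for $g\in\mathcal F$ and $\lambda\in\,]0,1]$,

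$$\mathcal P(\iota_{\{0\}},\lambda,g)(x)=\lambda\big(g+(1-\lambda)q\big)(x/\lambda). \tag{5.1}$$

**EXAMPLE 5.1** (changing the weight). *Let $0\le\lambda<\lambda'\le1$. Then one of the pairs $(f_0,f_1)=(\iota_{\{0\}},0)$ and $(f_0,f_1)=(0,\iota_{\{0\}})$ satisfies*

$$D\big(\mathcal P(f_0,\lambda,f_1),\mathcal P(f_0,\lambda',f_1)\big)\ge h(\lambda,\lambda')/12.$$

*Proof.* By continuity we may assume $0<\lambda<\lambda'<1$. The function $h$ is additive on adjacent intervals. After exchanging the two endpoints if necessary, we may thus assume that $\beta:=\min\{\lambda',\frac12\}$ exceeds $\lambda$ and that

$$h(\lambda,\lambda')\le2h(\lambda,\beta)\le4(\sqrt\beta-\sqrt\lambda).$$

By (5.1), $F_\lambda:=\mathcal P(\iota_{\{0\}},\lambda,0)=q/t_\lambda^2$, where $t_\lambda:=\sqrt{\lambda/(1-\lambda)}$. Hence $(t_\beta e,\frac12)\in\operatorname{epi}F_{\lambda'}$ and $(e^*/t_\lambda,\frac12)\in\operatorname{epi}F_\lambda^*$. As $t_\lambda<t_\beta\le1$, we obtain $\Delta(F_{\lambda'},F_\lambda)\ge t_\beta-t_\lambda\ge\sqrt\beta-\sqrt\lambda$. Now use Lemma 2.2. □

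**EXAMPLE 5.2** (changing a function). *Let $\lambda,\delta\in\,]0,1]$. Then there is $g\in\mathcal F_1$ such that $D(q,g)\le\delta$ and*

$$D\big(\mathcal P(\iota_{\{0\}},\lambda,q),\mathcal P(\iota_{\{0\}},\lambda,g)\big)\ge\varphi(\lambda,\delta)/384.$$

*Proof.* Set $T:=2/\sqrt{\min\{\delta,\lambda\}}$ and $g:=\max\{q,\ 2T\|\cdot\|-\frac32T^2\}$. Then $0\le g-q\le T^2/2$, and $g=q$ on the ball of radius $T$. In particular $\Delta(g,q)=0$. Moreover, $g^*(y)=q(y)$ if $\|y\|\le T$, and $g^*(y)\ge T^2/2$ otherwise.

Suppose that $r\ge q(x)$, $s\ge g^*(y)$, and $\langle x,y\rangle-r-s>0$. By the Fenchel–Young inequality, this difference is at most $T^2/2$, and both $\|x\|$ and $\|y\|$ exceed $T$. Thus $r,s\ge T^2/2$. It follows that $\Delta(q,g)\le2/T^2$ and $D(q,g)\le4/T^2\le\delta$.

Call the two averages $F$ and $G$. Take $x:=2\lambda Te$ and $y:=2(2-\lambda)Te^*$. By (5.1),

$$F(x)=2\lambda(2-\lambda)T^2,\qquad G(x)=F(x)+\tfrac12\lambda T^2,\qquad y\in\partial G(x).$$

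Since $\langle x,y\rangle=2F(x)$, we get $G^*(y)=F(x)-\frac12\lambda T^2$ and $\langle x,y\rangle-F(x)-G^*(y)=\frac12\lambda T^2$. Furthermore, $N(x,F(x))\le4\lambda T^2$ and $N(y,G^*(y))\le4\max\{T,\lambda T^2\}$. Therefore

$$3D(F,G)\ge\Delta(F,G)\ge\frac1{32\max\{T,\lambda T^2\}}\ge\frac{\varphi(\lambda,\delta)}{128}.\qquad\square$$

**REMARK 5.3.** Take $\lambda=\delta$ in Example 5.2. The two measures are at Prokhorov distance at most $\delta$, while their averages are at distance at least $\sqrt\delta/384$. So the square root in Theorem 4.1(i) cannot be improved, even for two functions on $\mathbb R$. We make no optimality claim for the powers of $M$.

## 6. Other Convergences and Iterated Averages.

Recall that $f_k$ *epi-converges* to $f$ if every point of $\operatorname{epi}f$ is a norm limit of points of $\operatorname{epi}f_k$, and $f(x)\le\liminf f_k(x_k)$ whenever $x_k\to x$ in norm. *Mosco convergence* requires the last inequality for weakly convergent sequences as well.

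For *slice convergence* we use the characterization of Attouch and Beer [1]: every point of $\operatorname{epi}f$ is a norm limit of points of $\operatorname{epi}f_k$, and the same holds for $f^*$ and $f_k^*$. In reflexive spaces, slice and Mosco convergence coincide [8].

**THEOREM 6.1.** *The operator $\mathcal P\colon\mathcal F\times[0,1]\times\mathcal F\to\mathcal F$ is sequentially continuous*

(i) *for slice convergence, in every $X$;*

(ii) *for Mosco convergence, if and only if $X$ is reflexive;*

(iii) *for epi-convergence, if and only if $X$ is finite-dimensional.*

*Proof.* (i): Let $f_{i,k}$ slice converge to $f_i$ for $i=0,1$, and let $\lambda_k\to\lambda$. Given $(x_i,r_i)\in\operatorname{epi}f_i$, approximate these points from $\operatorname{epi}f_{i,k}$. Then (3.1) shows that

$$\big((1-\lambda)x_0+\lambda x_1,\ (1-\lambda)r_0+\lambda r_1+\lambda(1-\lambda)q(x_0-x_1)\big)$$

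is a limit of points of $\operatorname{epi}\mathcal P(f_{0,k},\lambda_k,f_{1,k})$. The displayed points are dense in $\operatorname{epi}\mathcal P(f_0,\lambda,f_1)$, and the set of all such limits is closed. By Theorem 3.3, the same argument applies to the conjugates.

(ii)&(iii): The "if" parts follow from (i). Suppose that $X$ is nonreflexive (respectively, infinite-dimensional). Choose $(e_k)$ in the unit ball with no weakly (respectively, norm) convergent subsequence, and fix $e\ne0$. Let $f_k^\pm$ be the indicator functions of the segments $[0,e\pm e_k]$.

If a subsequence of $t_k(e\pm e_k)$, with $t_k\in[0,1]$, converges in the relevant sense, then $t_k\to0$ along it. Hence both sequences $f_k^\pm$ Mosco converge (respectively, epi-converge) to $\iota_{\{0\}}$. However, $\mathcal P(f_k^+,\frac12,f_k^-)(e)\le\frac14q(2e_k)\le\frac12$, whereas $\mathcal P(\iota_{\{0\}},\frac12,\iota_{\{0\}})(e)=+\infty$. □

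In Hilbert space, the equally weighted average of $2^k$ functions can be computed by repeatedly taking midpoints. One might try this in general. For a family $(f_\omega)_{\omega\in\{-1,1\}^k}$, let $\mathcal T_0$ be the identity and set

$$\mathcal T_k(f_\omega):=\mathcal P\big(\mathcal T_{k-1}(f_{(-1,\cdot)}),\tfrac12,\mathcal T_{k-1}(f_{(1,\cdot)})\big).$$

The next result shows that these iterates admit no estimate like (1.3) unless $X$ is isomorphic to a Hilbert space. Its proof uses martingale arguments in the manner of Pisier [19], and the following fact.

**FACT 6.2** (Kwapień [14], combined with Kahane's inequality [16]). *Let $\omega_1,\omega_2,\dots$ be independent uniform signs. If $\mathbb E\|\sum_j\omega_jx_j\|$ is bounded above and below by fixed positive multiples of $(\sum_j\|x_j\|^2)^{1/2}$ for all finite sequences $(x_j)$ in $X$, then $X$ is isomorphic to a Hilbert space.*

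**THEOREM 6.3.** *Suppose there is $\delta>0$ such that, for $g\in\{\iota_{\{0\}},0\}$, every $k$, and every family in $\mathcal F$ with $\max_\omega D(f_\omega,g)\le\delta$, we have $D(\mathcal T_k(f_\omega),g)<\frac13$. Then $X$ is isomorphic to a Hilbert space.*

*Proof.* For a map $\xi$ from $\{-1,1\}^k$ to $X$ or $X^*$, let $d_j\xi$ be its martingale differences for the coordinate filtration, and set $Q(\xi):=\sum_{j=1}^k\mathbb Eq(d_j\xi)$. Induction with (3.1), followed by Theorem 3.3, gives

$$\mathcal T_k(\iota_{\{\xi(\omega)\}})=\iota_{\{\mathbb E\xi\}}+Q(\xi),\qquad\mathcal T_k(\langle\cdot,\eta(\omega)\rangle)=\langle\cdot,\mathbb E\eta\rangle-Q(\eta).$$

Test (2.1) at $x=0$ and $y=0$. By Lemma 2.2, these functions are at distance at least $\frac13\min\{Q,1\}$ from $\iota_{\{0\}}$ and $0$, respectively. The maps $a\mapsto\iota_{\{a\}}$ and $b\mapsto\langle\cdot,b\rangle$ are continuous at $0$. So the hypothesis and homogeneity provide $\kappa$, independent of $k$, such that $Q(\xi)\le\kappa\max_\omega\|\xi(\omega)\|^2$ in both $X$ and $X^*$.

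Now let $\xi=\sum_j\omega_jx_j$ with $\mathbb E\|\xi\|=1$, so that each $\|x_j\|\le1$. Stop the partial sums when their norm first exceeds $2$. By Doob's inequality this happens with probability at most $\frac12$. The stopped sum $\xi'$ is bounded by $3$. Hence $\frac14\sum_j\|x_j\|^2\le Q(\xi')\le9\kappa$.

Conversely, choose unit functionals $\eta(\omega)$ norming $\xi(\omega)$. Then

$$1=\mathbb E\langle\xi,\eta\rangle=\sum_j\mathbb E\langle\omega_jx_j,d_j\eta\rangle\le\Big(\sum_j\|x_j\|^2\Big)^{1/2}\sqrt{2\kappa}.$$

Fact 6.2 completes the proof. □

## Appendix A. Proofs for Section 2.

Radial retraction shows that, for a cone $K$ and $v\in\mathbb B$,

$$\operatorname{dist}(v,K\cap\mathbb B)\le2\operatorname{dist}(v,K). \tag{A.1}$$

*Proof of Fact 2.1(i).* Let $\rho\ge1$, let $D(f,g)<\delta\le1/(2\rho)$, and let $p\in\operatorname{epi}f$ with $\|p\|\le\rho$. Some $t(p',1)$ with $p'\in\operatorname{epi}g$ lies within $\delta\rho$ of $(p,1)$. Then $t\ge\frac12$ and $\|p'-p\|\le2\delta\rho(1+\rho)$. Thus $D$-convergence implies Attouch–Wets convergence.

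Conversely, suppose that both epigraphs contain a point where $N\le b$, and that every point of norm at most $\rho+b$ in either one is within $\varepsilon$ of the other. Take $p,p_0\in\operatorname{epi}f$ with $N(p_0)\le b$, and set $\alpha:=\min\{1,\rho/N(p)\}$. The point $\alpha p+(1-\alpha)p_0\in\operatorname{epi}f$ has norm at most $\rho+b$, so

$$\operatorname{dist}((p,1),K_g)\le\frac{\varepsilon+(1-\alpha)b}{\alpha}\le\Big(\varepsilon+\frac b\rho\Big)N(p).$$

By symmetry and (A.1), $D(f,g)\le2(\varepsilon+b/\rho)$. Along an Attouch–Wets convergent sequence, $b$ can be kept fixed while $\rho$ and $\varepsilon$ are arbitrary. □

*Proof of Lemma 2.2.* For $(y,s)\in\operatorname{epi}g^*$, the functional $\ell(x,r,t):=\langle x,y\rangle-r-st$ is nonpositive on $K_g$, and $N(y,s)\le\|\ell\|\le3N(y,s)$. Hence, for $(x,r)\in\operatorname{epi}f$,

$$\ell(x,r,1)\le\|\ell\|\operatorname{dist}((x,r,1),K_g)\le3N(y,s)N(x,r)D(f,g).$$

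This is the first inequality.

Now let $\ell(x,r,t)=\langle x,y\rangle-\alpha r-st$ be any continuous linear functional that is nonpositive on $K_g$. Since $(0,1,0)\in K_g$, we have $\alpha\ge0$. If $\alpha>0$, then $(y,s)/\alpha\in\operatorname{epi}g^*$, and so $\ell\le\Delta(f,g)\|\ell\|$ on $K_f\cap\mathbb B$. If $\alpha=0$, add a small positive multiple of a functional of the first kind and pass to the limit to get the same bound. The Hahn–Banach theorem now gives $\operatorname{dist}(v,K_g)\le\Delta(f,g)$ for $v\in K_f\cap\mathbb B$. Conclude by (A.1) and symmetry. □

*Proof of Lemma 2.3.* (i): Use the Fenchel–Young inequality and $f^{**}|_X=f$.

(ii): Let $f_k\to f$, and let $a,b,M$ be as in (2.2). By Fact 2.1, $(a,M^2)$ and $(b,M^2)$ are limits of points of $\operatorname{epi}f_k$ and $\operatorname{epi}f_k^*$. Hence $\limsup m(f_k)\le M$.

(iii): Let $(f_k)$ be Cauchy with $m(f_k)<M$. The set $K:=\{v\mid\operatorname{dist}(v,K_{f_k})\to0\}$ is a closed convex cone. By completeness of the Hausdorff metric and (A.1), $K_{f_k}\cap\mathbb B\to K\cap\mathbb B$ in that metric.

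The cone $K$ contains $(0,1,0)$ and lies in $\{(x,r,t)\mid t\ge0,\ r\ge-M\|x\|-M^2t\}$. It has a point with $t>0$, because each $K_{f_k}\cap\mathbb B$ has a point with $t=M^{-2}$. Therefore its section at $t=1$ is the epigraph of some $f\in\mathcal F$, and $K=K_f$. □

## Appendix B. Proof of Theorem 3.3.

We use the standard sum rule [22, Theorem 2.8.7]: if $F,G$ are proper convex functions on a Banach space and $G$ is finite and continuous, then $(F+G)^*=F^*\,\square\,G^*$.

Assume that each $\lambda_i>0$, and write $\mathbb E$ for the $\lambda$-weighted mean. Pair $X^n$ with $(X^*)^n$ by $\mathbb E\langle\xi,\eta\rangle$, and identify vectors with constant tuples. Set

$$W(u):=\mathbb Eq(u)+q(\mathbb Eu),\qquad V(\xi):=\inf_{z\in X}W(\xi-z).$$

The function $V$ is convex and $0\le V\le W$, so $V$ is continuous. Also, $p_\mu(x)=\inf_{\mathbb E\xi=x}(\mathbb Ef(\xi)+V(\xi))$, so $p_\mu$ is convex.

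The conjugate of $u\mapsto q(\mathbb Eu)$ equals $q(b)$ at a constant tuple $b$, and $+\infty$ elsewhere. By the sum rule,

$$W^*(\theta)=\inf_{b\in X^*}\big(\mathbb Eq(\theta-b)+q(b)\big).$$

Moreover, $V^*(\theta)=W^*(\theta)$ if $\mathbb E\theta=0$, and $V^*(\theta)=+\infty$ otherwise. Using the sum rule again and substituting $w=y-b$, we obtain

$$\begin{aligned}
p_\mu^*(y)&=\inf_\eta\big(\mathbb Ef^*(\eta)+V^*(y-\eta)\big)\\
&=\inf_{\mathbb E\eta=y,\ w\in X^*}\big(\mathbb Ef^*(\eta)+\mathbb Eq(\eta-w)+q(y-w)\big)=p_{\mu^*}(y).
\end{aligned}$$

In particular, $p_{\mu^*}$ is lower semicontinuous and equals $\mathcal P(\mu^*)$.

Take $a_i,b_i,M_i$ as in (2.2) for $f_i$, and set $M^2:=\sum_i\lambda_iM_i^2$. Then $\|\mathbb Ea\|,\|\mathbb Eb\|\le M$. The centers $z=0$ and $w=0$ give $p_\mu(\mathbb Ea)\le2M^2$ and $p_\mu^*(\mathbb Eb)\le2M^2$. So $p_\mu$ is proper and has a continuous affine minorant. Hence $\mathcal P(\mu)\in\mathcal F$, $\mathcal P(\mu)^*=p_\mu^*$, and $m(\mathcal P(\mu))^2\le2M^2$. Finally, let $M_i\downarrow m(f_i)$. □

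## Appendix C. Proof of Corollary 4.5.

Let $\mu\in\mathcal M$. Its empirical measures $\nu_k$ almost surely satisfy $\nu_k\Rightarrow\mu$. Indeed, $\mu$ is carried by a separable set, so they converge weakly by Varadarajan's theorem [12, Theorem 11.4.1]. The tail condition follows from the scalar strong law for $m^2\mathbf 1_{\{m>L\}}$, $L\in\mathbb N$.

Now let $\nu_k\Rightarrow\mu$ be any sequence of finitely supported probability measures. Then

$$t(L):=\sup_k\int_{\{m>L\}}m^2\,d\nu_k\to0\quad\text{as }L\to\infty,$$

and the integrals $\int m^2\,d\nu_k$ are bounded. If $\pi(\nu_j,\nu_k)<\varepsilon$, choose a coupling with $\mathbb P(\delta>\varepsilon)\le\varepsilon$, and let $\tau$ be the larger of the two sizes. Then

$$\mathbb E\min\{\delta\tau^4,\tau^2\}\le2L^4\varepsilon+2t(L).$$

By Proposition 4.3, $(\mathcal P(\nu_k))$ is Cauchy. It converges by Theorem 3.3 and Lemma 2.3(iii). Interlacing two sequences shows that the limit depends only on $\mu$, and we define $\mathcal P(\mu)$ to be this limit. This extends Definition 3.1, and it proves both uniqueness and the law of large numbers.

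Next, suppose that $\mu_k\Rightarrow\mu$ in $\mathcal M$. Choose an empirical measure $\nu_k$ of $\mu_k$ such that $\pi(\nu_k,\mu_k)\le1/k$, $D(\mathcal P(\nu_k),\mathcal P(\mu_k))\le1/k$, and

$$\int_{\{m>L\}}m^2\,d\nu_k\le\int_{\{m>L\}}m^2\,d\mu_k+\frac1k\qquad(L=1,\dots,k).$$

Then $\nu_k\Rightarrow\mu$, and hence $\mathcal P(\mu_k)\to\mathcal P(\mu)$.

Finally, $\nu_k\Rightarrow\mu$ implies $\nu_k^*\Rightarrow\mu^*$, by Fact 2.1(ii) and Lemma 2.3(i). Passing to the limit in $\mathcal P(\nu_k)^*=\mathcal P(\nu_k^*)$ gives self-duality. □
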